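# The Price of a Fixed Penalty in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

Subtle uprooting replaces tuned regularization by a single optimization, in which a preset penalty is added to the profile likelihood criterion. This article determines how far that scheme can be improved in the full-rank Gaussian linear model with unknown variance. The penalty may be any function of the coefficients and the design, but it may not depend on the response. We show that the global minimizer is minimax under prediction loss only if the penalty is constant, so no such method dominates least squares. The same holds for the square-root loss. For the likelihood criterion, we then bound the Bayes risk from below over any range of noise levels. When \(p\to\infty\) and \(p/n\to0\), the worst-case price of using one penalty at all noise levels is exactly a factor of two. Under one Gaussian prior, every fixed penalty has, at some noise level, asymptotically at least twice the risk of tuned ridge regression. Conversely, for every prior satisfying a mild moment bound, some fixed penalty has at most twice the optimal Bayes risk, plus \(o(p)\), at all noise levels.

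**Key Words:** Information criteria; Minimaxity; Regularization; Stein effect; Tuning parameter.

## 1. INTRODUCTION

Consider the Gaussian linear model
\[
y=X\beta_0+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n), \tag{1}
\]
where \(X\) is a fixed \(n\times p\) matrix of rank \(p<n\), and both \(\beta_0\) and \(\sigma>0\) are unknown. Regularization usually estimates \(\beta_0\) in two steps: a path of penalized fits is computed, and one fit is then chosen from the data. Su (2015) argued that these steps duplicate each other. He proposed to solve one problem of the form
\[
\min_\beta\; n\log\|y-X\beta\|^2+\mathrm{pen}(\beta), \tag{2}
\]
with the penalty set in advance. In his subtle uprooting method, \(\beta_j=\gamma_j\tanh(a\gamma_j^2)\) and \(\mathrm{pen}(\beta)=\lambda_0\sum_j\tanh(a\gamma_j^2)\), with recommended values \(a=50\) and \(\lambda_0=\log n\).

Best subset selection by AIC or BIC also has the form (2). So do the Gaussian versions of the smoothed criteria of Su et al. (2018) and O'Neill and Burke (2023), once a constant variance is profiled out; see also McInerney (2026). The square-root lasso (Belloni, Chernozhukov, and Wang 2011) presets its penalty too, with a square root in place of the logarithm. A natural question is whether a sufficiently good penalty would make tuning redundant.

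When \(\sigma\) is known, the answer is essentially yes. Every posterior mean is then a penalized least squares estimator (Gribonval 2011), and the positive-part James–Stein estimator is a posterior mode (Takada 1979).

The known negative results concern special kinds of estimators. Preliminary-test estimators are not minimax (Sclove, Morris, and Radhakrishnan 1972). No rule that selects a subset and refits by least squares dominates another such rule (Kempthorne 1984). Estimators that find the zero coefficients consistently have diverging maximal scaled risk (Leeb and Pötscher 2008). Lower bounds are also available for separable penalties (Zhang, Wainwright, and Jordan 2017) and for convex penalties (Celentano and Montanari 2022). These results leave room for penalties that are nonconvex and nonseparable and that shrink as well as select.

In this article, the shape of the penalty is unrestricted. It may depend on \(n\), \(p\), and \(X\), but not on \(y\). In particular, it may not use a scale estimated from \(y\). We prove three results about the prediction risk of the global minimizer.

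1. For every \(n>p\), each nonconstant penalty is worse than least squares at some \((\beta_0,\sigma)\). This holds for both the logarithmic and the square-root loss.
2. Criterion (2) has a limited amount of shrinkage to distribute over noise levels. If \(\beta_0\sim\mathcal N\{0,\sigma^2(X^TX)^{-1}\}\) and \(p/n\to0\), every penalty saves at most a vanishing fraction of the least squares risk at some \(\sigma\). For large \(p\), tuned ridge regression saves about one half at every \(\sigma\).
3. This factor of two is the worst case. If \(n\ge2p\), then for any prior on \(\beta_0/\sigma\) with a finite fourth moment, some penalty attains twice the optimal Bayes risk at all \(\sigma\), up to an explicit remainder.

The closest precedent for the third result is the Kolmogorov sampler of Donoho (2002). For stationary ergodic signals and a known noise level, he showed that a minimum description length estimator behaves like a posterior draw and therefore doubles the Bayes risk. In that setting a better penalty avoids the doubling. With \(\sigma\) unknown, we find that the doubling cannot be avoided in general, and that nothing more need be lost to first order.

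Section 2 sets up the problem and derives the limit on shrinkage. Section 3 treats minimaxity, and Section 4 gives the two bounds on Bayes risk. Section 5 evaluates the lower bound numerically, and Section 6 concludes. The theorems are proved in the supplementary materials at the end.

## 2. FIXED-PENALTY CRITERIA

### 2.1 The Canonical Form

Let the columns of \(O\) be an orthonormal basis of the column space of \(X\). Put
\[
z=O^Ty,\quad v=\|y\|^2-\|z\|^2,\quad \theta=O^TX\beta,\quad \mu=O^TX\beta_0,\quad d=n-p .
\]
Then \(z\sim\mathcal N(\mu,\sigma^2I_p)\) and \(v\sim\sigma^2\chi^2_d\) are independent, and \(\|y-X\beta\|^2=v+\|z-\theta\|^2\). The map \(\beta\mapsto\theta\) is a bijection, so the design can be absorbed into the penalty.

Let \(f_0(x)=\log x\), and let \(f_\alpha(x)=x^\alpha/\alpha\) for \(0<\alpha\le1/2\). A *fixed-penalty estimator* is a measurable choice
\[
\hat\theta(z,v)\in\arg\min_\theta\;\bigl\{f_\alpha(v+\|z-\theta\|^2)+P(\theta)\bigr\}, \tag{3}
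\]
where \(P:\mathbb R^p\to(-\infty,\infty]\) is nonrandom and finite somewhere. We assume only that the minimum is attained for all \(z\) and all \(v>0\). This holds, for example, if \(P\) is lower semicontinuous and bounded below. Criterion (2) is the case \(\alpha=0\) with \(P=\mathrm{pen}/n\), and the square-root loss is the case \(\alpha=1/2\).

The risk is
\[
\mathcal R(\mu,\sigma)=\sigma^{-2}E\|\hat\theta-\mu\|^2=\sigma^{-2}E\|X\hat\beta-X\beta_0\|^2 .
\]
The least squares estimator (LSE) \(\hat\theta=z\) has constant risk \(p\), which is the minimax value.

Write \(g=z-\hat\theta\) and \(G=\|g\|^2\). Define the minimized criterion by
\[
\ell(z,v)=\min_\theta\bigl\{f_\alpha(v+\|z-\theta\|^2)-f_\alpha(v)+P(\theta)\bigr\}.
\]
Below, \(\nabla\) and \(\Delta\) act on \(z\).

**Proposition 1.** The function \(\ell\) is locally Lipschitz, nonincreasing in \(v\), and globally Lipschitz in \(z\) for each \(v\). Wherever it is differentiable, the minimizer in (3) is unique and

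(i) \(\nabla\ell=2(v+G)^{\alpha-1}g\);

(ii) \(0\le-\partial_v\ell\le\min(v^{\alpha-1},\,v^{\alpha-2}G)\);

(iii) \(g=\tfrac12v^{1-\alpha}\nabla\ell+h\), where \(\|h\|\le\min\{\sqrt G,\;G/(2\sqrt v)\}\).

*Proof.* Fix \(\theta\) with \(P(\theta)<\infty\). The expression being minimized has \(z\)-gradient of norm at most \(2v^{\alpha-1/2}\) and \(v\)-derivative in \([-v^{\alpha-1},0]\). The resulting Lipschitz and monotonicity properties pass to the minimum.

At a minimizer, this smooth expression touches \(\ell\) from above, so the derivatives agree if \(\ell\) is differentiable there. This gives (i) and
\[
-\partial_v\ell=v^{\alpha-1}-(v+G)^{\alpha-1},
\]
from which (ii) follows. The last formula determines \(G\), and then (i) determines \(g\), which proves uniqueness. Finally, \(h=[1-\{v/(v+G)\}^{1-\alpha}]\,g\) has norm at most \(G^{3/2}/(v+G)\), which gives (iii). \(\square\)

### 2.2 A Shrinkage Budget

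The inner product \(\langle\hat\theta,z-\hat\theta\rangle\) of fitted values and residuals measures shrinkage. It vanishes for any least squares fit on a subspace and is positive for ridge regression. The next result limits its average when one dataset is expressed in different units.

For \(0<\sigma_1<\sigma_2\) and \(T=\sigma_2/\sigma_1\), define
\[
\operatorname{Ave}F=\frac1{\log T}\int_{\sigma_1}^{\sigma_2}F(\sigma)\frac{d\sigma}\sigma,
\qquad
\kappa(T)=\frac{T-1}{(T+1)\log T}.
\]
The function \(\kappa\) decreases from \(1/2\) to \(0\) on \((1,\infty)\).

**Proposition 2.** Let \(\alpha=0\). Fix \((z,v)\) and put \(\theta_\sigma=\hat\theta(\sigma z,\sigma^2v)/\sigma\). For every penalty,
\[
\operatorname{Ave}\,\langle\theta_\sigma,z-\theta_\sigma\rangle\le\frac{\kappa(T)}2\|z\|^2+\frac{\|z\|^4}{9v}. \tag{4}
\]

*Proof.* Put \(D_\sigma=\langle\theta_\sigma,z-\theta_\sigma\rangle\), \(G_\sigma=\|z-\theta_\sigma\|^2\), and
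\[
F(\sigma)=\ell(\sigma z,\sigma^2v)=\min_\theta\bigl\{\log(1+\|z-\theta/\sigma\|^2/v)+P(\theta)\bigr\}.
\]
The function \(F\) is locally Lipschitz. The touching argument above gives \(\sigma F'(\sigma)=2D_\sigma/(v+G_\sigma)\) for almost every \(\sigma\).

Since \(D_\sigma\le\|z\|\sqrt{G_\sigma}-G_\sigma\), we have \(D_\sigma G_\sigma\le(27/256)\|z\|^4\le\|z\|^4/9\). Hence
\[
D_\sigma=\frac v2\,\sigma F'(\sigma)+\frac{D_\sigma G_\sigma}{v+G_\sigma}
\le\frac v2\,\sigma F'(\sigma)+\frac{\|z\|^4}{9v}.
\]
The minimizer at \(\sigma_1\) is a competitor at \(\sigma_2\). Using \(\log x\le x-1\), we obtain
\[
v\{F(\sigma_2)-F(\sigma_1)\}\le\max_\theta\bigl\{\|z-\theta/T\|^2-\|z-\theta\|^2\bigr\}=\frac{T-1}{T+1}\|z\|^2 .
\]
Averaging the bound on \(D_\sigma\) now proves (4). \(\square\)

## 3. MINIMAXITY

For \(p\ge3\), the positive-part version of the estimator of James and Stein (1961),
\[
\hat\theta_{\rm JS}=\Bigl\{1-\frac{(p-2)v}{(d+2)\|z\|^2}\Bigr\}_+z, \tag{5}
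\]
has risk below \(p\) everywhere. It is a ridge estimator with penalty \(\lambda\|X\beta\|^2\), where \(\lambda\in[0,\infty]\) is chosen from the data. No fixed penalty achieves such a uniform improvement.

**Theorem 1.** Let \(n>p\ge1\) and \(0\le\alpha\le1/2\). If a fixed-penalty estimator satisfies \(\mathcal R(\mu,\sigma)\le p\) for all \(\mu\in\mathbb R^p\) and all \(\sigma>0\), then \(P\) is constant and the estimator is the LSE.

Thus subtle uprooting cannot be made to dominate least squares by changing \(a\), \(\lambda_0\), the surrogate function, or the reparameterization. Coupling the coordinates or adapting the penalty to \(X\) does not help either.

For \(\alpha=0\), the proof sets small noise levels against large ones. Small noise forces the limit of \(\ell\) as \(v\downarrow0\) to be subharmonic, a condition related to that of Stein (1981). This limit is also bounded above, so on a large scale it is nearly constant on average. Any dip in the penalty then acts like a preliminary test when the noise is large. The dips may form a complicated set, and the main step is an integral inequality that excludes all such sets at once.

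## 4. BAYES RISK

Let \(\Pi\) be a distribution on \(\mathbb R^p\), and write \(\mathcal R(\Pi,\sigma)\) for the average risk when \(\mu/\sigma\sim\Pi\). Changing \(\sigma\) now changes only the units of the problem. Any prior on \(\beta_0/\sigma\), sparse or not, induces such a \(\Pi\).

With independent \(\xi\sim\Pi\) and \(\epsilon\sim\mathcal N(0,I_p)\), put \(Z=\xi+\epsilon\) and
\[
r(\Pi)=E\|\xi-E(\xi\mid Z)\|^2 .
\]
This is the optimal Bayes risk. No estimator has a smaller average risk, however it is tuned and even if it knows \(\sigma\). Throughout this section \(\alpha=0\).

### 4.1 A Lower Bound

**Theorem 2.** Suppose \(d\ge3\) and \(E\|\xi\|^4<\infty\). Let \(r=r(\Pi)\), \(M=E\|Z\|^2\), and
\[
\delta=\frac{\kappa(T)M}2+\frac{E\|Z\|^4}{9(d-2)} .
\]
Then \(r\le M/4\), and the following statements hold.

(i) If \(\delta\le r\), every fixed-penalty estimator satisfies
\[
\operatorname{Ave}\mathcal R(\Pi,\sigma)\ge r+\Bigl(\sqrt{M/4-\delta}-\sqrt{M/4-r}\Bigr)^2 . \tag{6}
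\]

(ii) For \(\Pi=\mathcal N(0,I_p)\), we have \(r=p/2\), and every fixed-penalty estimator satisfies
\[
\operatorname{Ave}\mathcal R(\Pi,\sigma)\ge p\Bigl\{1-\kappa(T)-\frac{4(p+2)}{9(d-2)}\Bigr\}. \tag{7}
\]

(iii) For fixed \(\sigma_1,\sigma_2\) and \(p/n\to0\), the penalty \(\mathrm{pen}(\beta)=\|X\beta\|^2/(\sigma_1\sigma_2)\) attains (7) up to \(o(p)\).

For fixed \(p\) and \(\Pi\), the limit of (6) as \(n,T\to\infty\) is at least \(r+r^2/M\). There is therefore a loss under every nondegenerate prior with a finite fourth moment, including spike-and-slab priors. For rules that refit a selected subset, the shrinkage in (4) is identically zero, which is the situation studied by Kempthorne (1984). Theorem 2 applies to all penalties.

### 4.2 A Penalty That Loses at Most a Factor of Two

**Theorem 3.** There is an absolute constant \(C\) with the following property. Let \(n\ge2p\) and \(B\ge p+2\). Let \(\Pi_1,\ldots,\Pi_k\) be priors, each satisfying \(E\|\xi\|^4\le B^2\). Then one fixed penalty satisfies
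\[
\mathcal R(\Pi_j,\sigma)\le2\,r(\Pi_j)+Cp^{3/4}\sqrt{\log(kB)}
\qquad\text{for all } j\le k \text{ and all }\sigma>0 .
\]

No independence or stationarity is required of the priors, and the full-rank design is arbitrary. The construction is an information criterion over a countable list of one-dimensional linear models, each charged its code length.

Let \(r_{\rm fix}(\Pi)=\inf_P\sup_{\sigma>0}\mathcal R(\Pi,\sigma)\). Combining Theorem 3 with the limit \(T\to\infty\) in (7) gives the price of a fixed penalty.

**Corollary 1.** Let \(p\to\infty\) and \(p/n\to0\). For every sequence of priors with \(\log(1+E\|\xi\|^4)=o(\sqrt p)\),
\[
r_{\rm fix}(\Pi)\le2\,r(\Pi)+o(p).
\]
The constant 2 cannot be reduced: for \(\Pi=\mathcal N(0,I_p)\), we have \(r(\Pi)=p/2\) and \(r_{\rm fix}(\Pi)=p+o(p)\).

The gap is not caused by ignorance of \(\sigma\) alone. Under \(\Pi=\mathcal N(0,I_p)\), the James–Stein risk formula shows that (5) has average risk at most
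\[
p-\frac{(p-2)d}{2(d+2)}=\frac p2+o(p) \tag{8}
\]
at every noise level.

## 5. NUMERICAL ILLUSTRATION

Table 1 evaluates (7) and (8) for \(n=10{,}000\) and \(p=100\). The entries come directly from the formulas and hold for every full-rank design.

**Table 1.** Average risk relative to least squares under \(\Pi=\mathcal N(0,I_p)\), when \(\sigma\) ranges over a factor \(T\)

| \(T\) | 2 | 10 | \(10^2\) | \(10^4\) | \(\to\infty\) |
|---|---|---|---|---|---|
| Any fixed penalty, at least | 0.514 | 0.640 | 0.782 | 0.886 | 0.995 |
| Tuned ridge (5), at most | 0.511 | 0.511 | 0.511 | 0.511 | 0.511 |

The bound forces little loss if the noise level is known to within a factor of two. Over a hundredfold range, more than half of the available improvement is lost.

## 6. DISCUSSION

With unknown variance, the tuning step of regularization does work that no preset penalty can take over. Without it, a criterion of the form (2) cannot dominate least squares. When \(p\to\infty\) and \(p/n\to0\), its Bayes risk can be forced to double, and for priors satisfying our moment bound this is the full first-order cost.

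The scope of these results should be kept in mind. They concern global minimizers and prediction loss, and they do not address support recovery. The penalty in Theorem 3 establishes sharpness, but it is not smooth and we give no efficient algorithm for it. The lower bounds also do not apply once the penalty uses an estimated scale, as when the response is standardized or \(\beta/\sigma\) is penalized (Städler, Bühlmann, and van de Geer 2010). Such a modification is thus a natural way to extend subtle uprooting. We have not determined the exact price when \(p\) is proportional to \(n\), or for the square-root loss.

## SUPPLEMENTARY MATERIALS

### S.1 Proof of Theorem 1

Here \(C\) denotes constants depending only on \((n,p,\alpha)\). Let \(V\sim\chi_d^2\), and let \(E_\sigma\) denote expectation over \(v=\sigma^2V\). Spatial integrals are over \(z\in\mathbb R^p\).

**Step 1: An energy bound.** As in the method of Blyth (1951), we average the risk against spread-out priors. The assumption \(\mathcal R\le p\) gives
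\[
EG\le4p\sigma^2,\qquad E\{G-2\langle z-\mu,g\rangle\}\le0
\]
for all \((\mu,\sigma)\). Let \(\omega\) be a probability density, and let \(m_\sigma\) be its convolution with the \(\mathcal N(0,\sigma^2I_p)\) density. Integrate the second inequality against \(\omega(\mu)\); the first justifies Fubini's theorem. The result is
\[
E_\sigma\int\bigl\{G\,m_\sigma+2\sigma^2\langle g,\nabla m_\sigma\rangle\bigr\}\le0. \tag{S1}
\]

Take \(\omega=\omega_R\), where \(\omega_R(z)\propto\exp\{-(1+\|z\|^2/R^2)^{1/2}\}\). Then
\[
\|\nabla\omega_R\|\le\omega_R/R,\qquad |\Delta\omega_R|\le p\,\omega_R/R^2,
\]
and \(m_\sigma\) inherits both inequalities. Since \(\log\omega_R\) is \(1/R\)-Lipschitz, we also have \(C^{-1}\omega_R\le m_\sigma\le C\omega_R\) for \(\sigma\le R\).

Applying Cauchy–Schwarz in (S1) gives \(E_\sigma\int Gm_\sigma\le4\sigma^4/R^2\). With \(e_R(v)=\int G(z,v)\,\omega_R\), it follows that
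\[
E_\sigma e_R(v)\le C\sigma^4/R^2,\qquad\sigma\le R. \tag{S2}
\]
The density of \(\sigma^2V\) is at least \(1/(C\sigma^2)\) on \([\sigma^2/2,\sigma^2]\). Therefore
\[
\int_{s/2}^{s}e_R(v)\,dv\le Cs^3/R^2,\qquad s\le R^2. \tag{S3}
\]

Let \(\ell_0(z)=\lim_{v\downarrow0}\ell(z,v)\), which is an increasing limit. Proposition 1(ii) and a dyadic sum of (S3) give
\[
0\le\int\{\ell_0-\ell(\cdot,R^2)\}\,\omega_R\le\int_0^{R^2}v^{\alpha-2}e_R(v)\,dv\le CR^{2\alpha}. \tag{S4}
\]
Since \(\ell(\cdot,R^2)\) is Lipschitz, \(\ell_0\in L^1(\omega_R)\), and \(\ell(\cdot,v)\to\ell_0\) in that space. This whole step holds with the same constants for every translate of \(\omega_R\).

**Step 2: The function \(\ell_0\).** We claim that, after a constant is added to \(P\),
\[
\ell\le0\qquad\text{and}\qquad\lim_{R\to\infty}\int(-\ell_0)\,\omega_R=0, \tag{S5}
\]
and moreover \(\ell_0=0\) almost everywhere if \(\alpha>0\).

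Suppose first that \(\alpha>0\). By (S3), there are \(v_j\downarrow0\) with \(e_1(v_j)\le Cv_j^2\) at which Proposition 1(i) holds for almost every \(z\). Then
\[
\int\|\nabla\ell(\cdot,v_j)\|^2\omega_1\le Cv_j^{2\alpha}\to0 .
\]
Thus \(\ell_0\) has zero distributional gradient and is constant almost everywhere. Normalize this constant to zero. Since \(\ell\le\ell_0\) and \(\ell\) is continuous, the claim follows.

Now let \(\alpha=0\). Apply (S1) with a smooth, compactly supported density \(\omega\). For \(\sigma\le1\), both \(\|\nabla m_\sigma\|\) and \(|\Delta m_\sigma|\) are bounded by a fixed multiple of \(\omega_1\). Drop the term \(Gm_\sigma\), use Proposition 1(iii), and integrate by parts. This gives
\[
\frac12E\Bigl[V\int\ell(\cdot,\sigma^2V)\,\Delta m_\sigma\Bigr]\ge\sigma^{-2}E_\sigma\int\langle h,\nabla m_\sigma\rangle. \tag{S6}
\]
Split the expectation at \(v=\sigma^3\). The two bounds on \(h\), together with (S2), give
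\[
E_\sigma\int\|h\|\,\omega_1\le C\sigma^{5/2}+C\sigma^2\Pr(V<\sigma)^{1/2}=o(\sigma^2).
\]
So the right side of (S6) tends to zero as \(\sigma\downarrow0\). On the left, Proposition 1(ii) gives
\[
|\ell(z,\sigma^2V)|\le|\ell_0(z)|+|\ell(z,1)|+|\log V|\qquad(\sigma\le1).
\]
Dominated convergence yields \(\int\ell_0\,\Delta\omega\ge0\). Hence \(\ell_0\) has a nonnegative distributional Laplacian and agrees almost everywhere with a subharmonic function \(H\).

Choose \(\theta_0\) with \(P(\theta_0)<\infty\). Then \(\ell(z,R^2)\le P(\theta_0)+\|z-\theta_0\|^2/R^2\). For any \(x\), the sub-mean-value inequality and the translated form of (S4) give
\[
H(x)\le\int H(z)\,\omega_R(z-x)\,dz\le P(\theta_0)+C+2\|x-\theta_0\|^2/R^2 .
\]
Letting \(R\to\infty\) shows that \(H\) is bounded above. Normalize so that \(\sup H=0\); then \(\ell\le0\). For every \(x\),
\[
\int(-H)\,\omega_R\le e^{\|x\|/R}\int\{-H(z)\}\,\omega_R(z-x)\,dz\le-e^{\|x\|/R}H(x).
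\]
Let \(R\to\infty\), and then let \(H(x)\) approach zero. This proves (S5).

**Step 3: From \(v=0\) to \(v\) of order \(R^2\).** Define
\[
A_R(v)=\int\{-\ell(\cdot,v)\}\,\omega_R,\qquad A_R(0)=\int(-\ell_0)\,\omega_R,\qquad J(v)=\int_0^v u^{\alpha-2}e_R(u)\,du .
\]
Both \(A_R\) and \(J\) are nonnegative and nondecreasing. Proposition 1(ii) gives \(A_R(v)\le A_R(0)+J(v)\). Insert Proposition 1(iii) into (S1) with \(\omega=\omega_R\), and integrate by parts. For \(\sigma\le R\), we obtain
\[
E_\sigma e_R(v)\le\frac{C\sigma^2}{R^2}E_\sigma\{v^{1-\alpha}A_R(v)\}+\frac{C\sigma^2}{R}E_\sigma\{v^{-1/2}e_R(v)\}. \tag{S7}
\]

Fix \(c_0\in(0,1)\) and put \(s=c_0R\). Let \(\tilde V\sim\chi^2_{d+2-2\alpha}\); this is the law of \(V\) reweighted by \(V^{1-\alpha}\). Integrate (S7) over \(0<\sigma\le s\) against \(2\sigma^{2\alpha-3}\,d\sigma/E(V^{1-\alpha})\). The three terms are handled as follows.

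- After the substitution \(u=\sigma^2V\), the left side equals \(\bar J:=EJ(s^2\tilde V)\). It is finite by (S2).
- The first term on the right becomes
\[
2CR^{-2}\int_0^s\sigma\,EA_R(\sigma^2\tilde V)\,d\sigma\le Cc_0^2\{A_R(0)+\bar J\}.
\]
- In the second term, \(\sigma^2v^{-1/2}\le sV^{-1/2}\). The same substitution bounds its integral by
\[
Cc_0E\{\tilde V^{-1/2}J(s^2\tilde V)\}\le Cc_0\,E(\tilde V^{-1/2})\,\bar J .
\]
Here we used that a decreasing and an increasing function of one random variable are negatively correlated. The moment is finite because \(\tilde V\) has at least two degrees of freedom.

Thus \(\bar J\le Cc_0^2\{A_R(0)+\bar J\}+Cc_0\bar J\). Choose \(c_0\) small, independently of \(R\), so that \(\bar J\le A_R(0)\). Then \(EA_R(s^2\tilde V)\le2A_R(0)\). Restricting to the event \(\tilde V\ge1\) gives
\[
A_R(c_0^2R^2)\le C\,A_R(0)\qquad\text{for all }R>0. \tag{S8}
\]

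**Step 4: Conclusion.** If \(\alpha>0\), the right side of (S8) vanishes for every \(R\), so \(\ell\equiv0\).

If \(\alpha=0\), suppose that \(\ell\) is negative somewhere. Then \(P(\theta_1)=-c<0\) for some \(\theta_1\). Consequently, \(-\ell(z,c_0^2R^2)\ge c/2\) on the ball \(\|z-\theta_1\|\le c_0R\sqrt{c/2}\). The \(\omega_R\)-probability of this ball has a positive limit as \(R\to\infty\), which contradicts (S5) and (S8). So \(\ell\equiv0\) in this case too.

Proposition 1(i) now gives \(\hat\theta=z\) everywhere, and hence \(P(z)=\ell(z,v)=0\) for every \(z\). \(\square\)

### S.2 Proof of Theorem 2

Let \(\eta=E(\xi\mid Z)\). Since \(E\langle\eta,Z\rangle=E\|\xi\|^2\) and \(E\|\eta\|^2=E\|\xi\|^2-r\),
\[
E\|\eta-Z/2\|^2=M/4-r .
\]
In particular, \(r\le M/4\).

Let \(V\sim\chi^2_d\) be independent of \((\xi,Z)\), and put \(\theta_\sigma=\hat\theta(\sigma Z,\sigma^2V)/\sigma\). We may assume that the average risk is finite. By orthogonality,
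\[
\operatorname{Ave}\mathcal R(\Pi,\sigma)=r+\operatorname{Ave}E\|\theta_\sigma-\eta\|^2 .
\]
Also, \(\|\theta_\sigma-Z/2\|^2=\|Z\|^2/4-\langle\theta_\sigma,Z-\theta_\sigma\rangle\). Proposition 2 and \(E(1/V)=1/(d-2)\) therefore give
\[
\operatorname{Ave}E\|\theta_\sigma-Z/2\|^2\ge M/4-\delta .
\]
Part (i) follows from the triangle inequality for the norm \((\operatorname{Ave}E\|\cdot\|^2)^{1/2}\).

In part (ii), \(\eta=Z/2\), \(M=2p\), and \(E\|Z\|^4=4p(p+2)\). The last two displays give the bound \(p-\delta\), which is (7).

For part (iii), the first-order condition gives \(\theta_\sigma=bZ\), where
\[
b=\{1+\mathrm{RSS}/(n\sigma_1\sigma_2)\}^{-1}.
\]
The residual sum of squares lies between \(\sigma^2V\) and \(\sigma^2(V+\|Z\|^2)\). Hence \(b\to b_\sigma:=\{1+\sigma^2/(\sigma_1\sigma_2)\}^{-1}\) in probability. Since \(0\le b\le1\) and \(\|Z\|^2/p\) is bounded in \(L^2\),
\[
\mathcal R(\Pi,\sigma)/p=1-E\{b(1-b)\|Z\|^2/p\}\to1-2b_\sigma(1-b_\sigma).
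\]
Finally, \(2b_\sigma(1-b_\sigma)=-\sigma\,db_\sigma/d\sigma\), whose average is \((b_{\sigma_1}-b_{\sigma_2})/\log T=\kappa(T)\). Bounded convergence completes the proof. \(\square\)

### S.3 Proof of Theorem 3

All constants in this proof are absolute. Put \(L=\log(kB)\ge1\). We may assume that \(L\le c\sqrt p\) for a small constant \(c\), since otherwise the LSE satisfies the claim. In particular, \(p\) is large.

Let \(\varphi\) be the standard normal density on \(\mathbb R^p\). For a given prior \(\Pi=\Pi_j\) and \(0\le t\le1/2\), let \(Z_t=\xi+(1+t)\epsilon\) have density \(m_t\). Thus \(Z_0=Z\). By Jensen's inequality,
\[
0\le\log\frac{\varphi(0)}{m_t(Z_t)}\le p\log(1+t)+\frac12\int\|Z_t-x\|^2\,\Pi(dx). \tag{S9}
\]
The right side has \(L^2\) norm at most \(CB\).

**Step 1: Construction.** We use the Poisson representation of posterior sampling (Maddison, Tarlow, and Minka 2014; Li and El Gamal 2018). Let \(\tau_i\) be the arrival times of a unit-rate Poisson process with independent marks \(\xi_i\sim\Pi\), all independent of \(Z\).

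Given \(Z\), the mapping theorem shows that the points \(\tau_i/\varphi(Z-\xi_i)\) form a Poisson process of rate \(m_0(Z)\), marked by independent posterior draws. Let \(K\) index the smallest point. Then \((Z,\xi_K)\) has the law of \((Z,\xi)\), and
\[
Y=m_0(Z)\,\tau_K/\varphi(Z-\xi_K)
\]
is a standard exponential variable independent of \((Z,\xi_K)\).

Set \(q_i=\{\pi\tau_i(1+\log^2\tau_i)\}^{-1}\), so that \(E\sum_iq_i=1\). We have
\[
\frac{m_0(Z)}{q_K\,\varphi(Z-\xi_K)}=\pi Y(1+\log^2\tau_K),\qquad
\log\tau_K=\log Y+\log\frac{\varphi(Z-\xi_K)}{m_0(Z)} .
\]
By (S9), the first expression has expectation at most \(CB^2\). Markov's inequality supplies a realization of the marked process for which \(\sum_iq_i\le3\) and the expectation over \(Z\) is at most \(3CB^2\).

Fix such a realization for each prior. Pool the \(k\) lists and divide all weights by \(3k\). We obtain deterministic pairs \((\xi_i,q_i)\) with \(\sum_iq_i\le1\) such that, under each prior,
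\[
Ee^{U}\le CkB^2,\qquad\text{where}\quad U=\log\frac{m_0(Z)}{\max_iq_i\,\varphi(Z-\xi_i)}. \tag{S10}
\]

Let \(\mathcal L_i\) be a line through the origin containing \(\xi_i\). Define
\[
P(\theta)=\min\{-(2/n)\log q_i:\ \theta\in\mathcal L_i\},
\]
with \(P=\infty\) off these lines. Only finitely many weights exceed any positive number, so all the required minima exist. The estimator projects \(z\) onto a line \(\mathcal L_{\hat\imath}\), where \(\hat\imath\) minimizes
\[
-\log q_i+(n/2)\log\{v+\operatorname{dist}(z,\mathcal L_i)^2\}.
\]
It is scale equivariant, so we take \(\sigma=1\) and \(z=Z\). From now on, fix one of the priors.

**Step 2: Two coding inequalities.** Put
\[
N_t=-\log m_t(Z_t)-\frac p2\log(2\pi e),\qquad G_t=\|Z_t-\hat\theta\|^2=\|g+t\epsilon\|^2 .
\]
Here \(\hat\theta\) is always computed from \((Z,v)\). Compare \(\hat\imath\) with the maximizing index in (S10), and use \(\log x\le x-1\). This gives
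\[
-\log q_{\hat\imath}+\frac n2\log\frac{v+G}n\le U+N_0+\frac{v-d}2. \tag{S11}
\]

For a bound in the other direction, we use the summability of the weights, as is customary for two-part codes (Barron and Cover 1991). Let
\[
Q(x)=\frac1{1+\|x\|^2}\sum_iq_i\Bigl[\frac{2\pi e}{p}\bigl\{1+\operatorname{dist}(x,\mathcal L_i)^2\bigr\}\Bigr]^{-p/2}.
\]
Integrating along and perpendicular to each line, and then using Stirling's lower bound, gives
\[
\int Q\le\Bigl(\frac p{2\pi e}\Bigr)^{p/2}\frac{\pi^{1+p/2}}{\Gamma(p/2)}\le\sqrt p .
\]
Define \(W_t=\log\{(1+\|Z_t\|^2)Q(Z_t)/m_t(Z_t)\}\). By Cauchy–Schwarz, \(Ee^{W_t/2}\le CB\). Keeping only the term \(\hat\imath\) in \(Q\) gives
\[
-\log q_{\hat\imath}\ge N_t-W_t-\frac p2\log\frac{1+G_t}p .
\]
Together with (S11), this yields
\[
\frac n2\log\frac{v+G}n-\frac p2\log\frac{1+G_t}p-\frac{v-d}2\le U+W_t+N_0-N_t \tag{S12}
\]
for every \(t\in[0,1/2]\).

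**Step 3: The size and direction of the residual.** Now fix \(t=\sqrt L\,p^{-3/4}\le1/2\). By Markov's inequality and chi-squared tail bounds, there is an event \(\mathcal E\) of probability at least \(1-CB^{-2}\) on which
\[
\max(U,W_0,W_t)\le CL,\qquad|v/d-1|\le C\sqrt{L/d},\qquad\|\epsilon\|^2\le4p .
\]
Put \(x_1=(1+G)/p\), \(x_2=v/d\), and \(\rho=x_1/x_2\). Define
\[
\Psi=\frac n2\log\frac{px_1+dx_2}n-\frac p2\log x_1-\frac d2\log x_2
=\frac n2\log\Bigl\{1+\frac pn(\rho-1)\Bigr\}-\frac p2\log\rho .
\]
The last expression is nondecreasing in \(n\). Since \(n\ge2p\),
\[
\Psi\ge p\log\cosh(\tfrac12\log\rho)\ge0 .
\]

On \(\mathcal E\), we have \((v-d)/2\le(d/2)\log x_2+CL\). Also, replacing \(v+G\) by \(v+G+1\) changes the first term of (S12) by at most \(n/(2v)\le2\). Hence, on \(\mathcal E\) and for \(u\in\{0,t\}\),
\[
\Psi+N_u-N_0\le\frac p2\log\frac{1+G_u}{1+G}+CL. \tag{S13}
\]

Taking \(u=0\) gives \(\Psi\le CL\). Thus \(|\log\rho|\le C\sqrt{L/p}\), and so \(|x_1-1|\le C\sqrt{L/p}\). In particular, \(G\le p+C\sqrt{pL}\) and \(|\langle g,\epsilon\rangle|\le Cp\) on \(\mathcal E\). Taking \(u=t\) then gives
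\[
N_t-N_0\le\frac{2t\langle g,\epsilon\rangle+t^2\|\epsilon\|^2}{2x_1}+CL
\le t\langle g,\epsilon\rangle+C\bigl(t\sqrt{pL}+t^2p+L\bigr).
\]

Because \(\hat\theta\) is a projection, \(G\le\|Z\|^2\). By this and (S9), each of \(G\), \(\langle g,\epsilon\rangle\), \(N_0\), and \(N_t\) has \(L^2\) norm at most \(CB\). Their absolute expectations over \(\mathcal E^c\) are therefore at most \(C\). We conclude that
\[
EG\le p+C\sqrt{pL},\qquad
E\langle g,\epsilon\rangle\ge\frac{E(N_t-N_0)}t-C\bigl(\sqrt{pL}+tp+L/t\bigr). \tag{S14}
\]

**Step 4: The entropy increment.** Let \(r_t=E\|\xi-E(\xi\mid Z_t)\|^2\), so that \(r_0=r(\Pi)\). We use the identity of Guo, Shamai, and Verdú (2005). If \(E\|\xi\|^2<\infty\), then mutual information in nats satisfies
\[
\frac d{ds}I(\xi;\sqrt s\,\xi+\epsilon)=\frac12E\|\xi-E(\xi\mid\sqrt s\,\xi+\epsilon)\|^2 .
\]
The right side is nonincreasing in \(s\), and \(1-(1+t)^{-2}\le2t\). Therefore
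\[
E(N_t-N_0)=p\log(1+t)-\{I(\xi;Z_0)-I(\xi;Z_t)\}\ge tp-t^2p/2-t\,r_t. \tag{S15}
\]

To compare \(r_t\) with \(r_0\), project \(E(\xi\mid Z=x)\) onto the ball of radius \(2\sqrt p\) about \(x\), and apply this rule to \(x=Z_t\). When the noise has norm at most \(2\sqrt p\), the ball contains \(\xi\). The projection then does not increase the loss, and the loss is at most \(16p\). For larger noise, the loss is at most four times the squared noise norm, which contributes at most \(C\) in expectation.

The Kullback–Leibler divergence of \(\mathcal N\{0,(1+t)^2I_p\}\) from \(\mathcal N(0,I_p)\) is at most \(pt^2\). By Pinsker's inequality, their total variation distance is at most \(t\sqrt p\). Changing the noise law in the bounded part of the loss gives
\[
r_t\le r_0+16\,tp^{3/2}+C. \tag{S16}
\]

With our choice of \(t\), (S14)–(S16) imply
\[
E\langle g,\epsilon\rangle\ge p-r_0-Cp^{3/4}\sqrt L .
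\]
Finally, \(\hat\theta-\xi=\epsilon-g\), so
\[
\mathcal R(\Pi,1)=p-2E\langle g,\epsilon\rangle+EG\le2r_0+Cp^{3/4}\sqrt L .\qquad\square
\]
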